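# Tight Bounds for Finding Stationary Points with Private Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Talwar (2024) showed that one pass over $n$ samples suffices to privately find an $\alpha$-second-order stationary point (SOSP) of a population loss in dimension $d$, with $\alpha=\tilde O\big(\frac1{n^{1/3}}+(\frac{\sqrt d}{n\varepsilon})^{1/2}\big)$. We prove that neither term can be improved by a one-pass algorithm whose memory is differentially private, that is, by a pan-private algorithm. The algorithm may see each sampled loss function in full and use unlimited memory and time. The lower bound holds already for first-order stationary points (FOSP) and in dimension $O(\log n)$, for all $\varepsilon\in[n^{-1/3},1/2]$ and quasi-polynomially small $\delta$.

We also give a pan-private algorithm that finds an SOSP at this rate. Their bound is therefore the minimax rate under pan-privacy, up to logarithms, and in this model an SOSP is provably no harder to find than an FOSP. The key step shows that the posterior left by a private computation is close to a low-degree polynomial, however large its output is.

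## 1 Introduction

An algorithm that learns from sensitive records should reveal little about any one of them. Differential privacy (Dwork et al., 2006) makes this precise. Call two distributions $(\varepsilon,\delta)$-*close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions are $(\varepsilon,\delta)$-close on any two datasets that differ in one sample.

When samples arrive in a stream, one can ask that the algorithm's memory be protected along with its output. This is *pan-privacy* (Dwork et al., 2010). It is a mild demand on one-pass gradient methods: a noisy minibatch sum becomes pan-private if noise is put into the accumulator both before and after the batch.

We study the population loss
$$F_{\mathcal P}(x)=\mathbb E_{z\sim\mathcal P}f(x;z),\qquad x\in\mathbb R^d,$$
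given $n$ independent samples from an unknown $\mathcal P$. The losses are smooth but need not be convex, so the goal is a stationary point. All regularity constants are normalized to one (Assumption 2.1).

### 1.1 Our Main Result

**Definition 1.1.** A point $x$ is an $\alpha$-*FOSP* of $F$ if $\|\nabla F(x)\|\le\alpha$. It is an $\alpha$-*SOSP* if in addition $\nabla^2F(x)\succeq-\sqrt\alpha\,I$.

Using adaptive batch sizes, Liu and Talwar (2024) find an $\alpha$-SOSP in one pass with
$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1/2}\Big).\tag{1}$$
This equals the FOSP rate of Arora et al. (2023), which they take as evidence that second-order stationarity is free. However, the lower bound of Arora et al. is only $\tilde\Omega\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\big)$, and it comes from convex losses. We know of no better one for pan-private algorithms. Liu and Talwar also ask whether the term $n^{-1/3}$ can be improved in low dimension, since the oracle lower bound of Arjevani et al. (2023) needs $d\ge\tilde\Omega(\alpha^{-4})$.

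We show that (1) is the best that one pass with private memory can achieve.

**Theorem 1.2** (Theorems 3.7 and 4.3). *Let $\alpha$ be at most a small constant, and suppose*
$$d\ge C\log(1/\alpha),\qquad \alpha/\sqrt d\le\varepsilon\le1/2,\qquad 0<\delta\le e^{-C\log^2(d/\alpha)}.$$
*Under $(\varepsilon,\delta)$-pan-privacy, the sample complexities of finding an $\alpha$-FOSP and of finding an $\alpha$-SOSP are both*
$$\tilde\Theta\Big(\frac1{\alpha^3}+\frac{\sqrt d}{\varepsilon\alpha^2}\Big).$$

Solving for $\alpha$ gives (1), and the lower limit on $\varepsilon$ is then met whenever $\varepsilon\ge n^{-1/3}$. The lower bound has no oracle restriction. It allows the algorithm to return a long list of candidates, such as all of its iterates.

The theorem also separates private memory from private output. An algorithm that stores the raw data can combine the empirical method of Ganesh et al. (2023) with uniform convergence, as in Appendix C of Liu and Talwar. This gives error $\tilde O\big(\sqrt{d/n}+(\sqrt d/n\varepsilon)^{2/3}\big)$. For polylogarithmic $d$ and constant $\varepsilon$ that is $\tilde O(n^{-1/2})$, while pan-private algorithms cannot beat $n^{-1/3}$. So in low dimension it is privacy that forces the "non-private" term of (1). We do not determine the optimal rate when only the output must be private.

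### 1.2 Overview of Techniques

Our population loss has a valley that passes through $T\approx1/\alpha$ rooms, and all its stationary points lie at the end. The floor of room $t$ is tilted towards a secret direction $u_t$, which determines the exit and the location of the next room. Estimating one tilt privately takes about $m\approx\alpha^{-2}+\sqrt d/(\varepsilon\alpha)$ samples. If the rooms must be handled in order, the total is $Tm$. Hidden valleys go back to Vavasis (1993); see also Bubeck and Mikulincer (2020), and Rubinstein (2016) for paths through well-separated points in high dimension.

An algorithm that sees a whole loss function could read off the end of the valley. We therefore hide each piece of the valley, in every sample, among $e^{\Omega(d)}$ fresh decoys of mean zero. The hybrid argument of Cheu and Ullman (2021) shows that a private memory cannot notice such a planted piece, provided the memory is *independent* of its location.

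That condition fails here, which is the main difficulty. While working on room $t$, the memory learns many bits about $u_t$. When $\sqrt d/\varepsilon\gg1/\alpha$, the past samples even locate $u_t$ long before the memory is allowed to know it. The memory can also be large enough to add an entire loss function into a random table, so we cannot argue by counting its bits.

Instead we bound the complexity of the *posterior* of $u_t$ given the memory. Privacy controls the high-order derivatives of the square root of this posterior, which is therefore close to a polynomial of degree $cd$. For small $c$, such polynomials span far fewer dimensions than there are decoys. We then write the effect of the planted piece as a generalization gap over the decoys. The gap is small uniformly over the polynomial space, and privacy of the next memory state handles the remaining dependence. This combines Hermite truncation (Klivans et al., 2008) with the principle that privacy implies generalization (Dwork et al., 2015; Rogers et al., 2016).

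The upper bound also needs an argument, because the algorithm of Liu and Talwar keeps an exact average of Hessians in memory. We use their adaptive batch sizes for gradients and replace the stored Hessian by a noisy power method (Hardt and Price, 2014) on fresh samples. Its $t$-th step has length $O(1/t)$, so variance reduction makes it cheap enough.

### 1.3 Other Related Work

Most lower bounds for non-convex optimization count oracle calls. Chen et al. (2026) extend the $\alpha^{-3}$ bound of Arjevani et al. (2023) to reusable samples with almost surely bounded derivatives, in dimension polynomial in $1/\alpha$. Menart and Nikolov (2025) bound the oracle complexity of private convex optimization. These results do not constrain an algorithm that sees each loss in full. Lowy et al. (2024) use such access to improve private rates through a warm start.

Lower bounds under pan-privacy are known for uniformity testing (Amin et al., 2020) and for selection and parity learning (Cheu and Ullman, 2021). Our gradient estimator is a dyadic form of Spider (Fang et al., 2018), as in Arora et al. (2023) and Chen et al. (2026).

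## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\bar v=v/\|v\|$. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(d/(\alpha\delta))$.

**Assumption 2.1.** Every loss $f(\cdot;z)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient and a $1$-Lipschitz Hessian. A public point $x_0$ satisfies $F_{\mathcal P}(x_0)-\inf F_{\mathcal P}\le1$.

**Definition 2.2** (Pan-privacy). A one-pass algorithm has states $W_0,\dots,W_n$ in standard Borel spaces. The state $W_0$ is independent of the data, $W_i$ is a randomized function of $(W_{i-1},z_i)$, and the output is a randomized function of $W_n$. The algorithm is $(\varepsilon,\delta)$-*pan-private* if the pair $(W_i,\text{output})$ is $(\varepsilon,\delta)$-DP for each $i$.

Our lower bound uses only that each $W_i$ is private on its own.

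### 2.1 Other Techniques

**Theorem 2.3** (Max-information; Rogers et al., 2016). *Let $0<\delta<\varepsilon\le1/2$. Let $W$ be an $(\varepsilon,\delta)$-DP function of a dataset $\zeta$ of $m$ i.i.d. samples, and let $\zeta'$ be an independent copy of $\zeta$. For every event $E$,*
$$\Pr[(\zeta,W)\in E]\le e^{C(\varepsilon^2m+m\sqrt{\delta/\varepsilon})}\Pr[(\zeta',W)\in E]+e^{-\varepsilon^2m}+Cm\sqrt{\delta/\varepsilon}.$$

Put $k=d-1$ and $\nu=\mathcal N(0,I_k)$. For functions on $\mathbb R^k$, $\|\cdot\|_p$ is the $L^p(\nu)$ norm. We use the following standard facts; see O'Donnell (2014, Chapter 11) for Hermite analysis.

- **(G1)** A polynomial $P$ of degree at most $j$ satisfies $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for $p\ge2$.
- **(G2)** Let $g$ be smooth, with derivatives up to order $q$ in $L^2(\nu)$ and with Hermite components $g_j$. Then $\int\|\nabla^qg\|_F^2\,d\nu=\sum_jj(j-1)\cdots(j-q+1)\|g_j\|_2^2$.
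- **(G3)** The Hermite tensors satisfy $\nabla_\theta^je^{\langle\theta,x\rangle-\|\theta\|^2/2}=\mathrm{He}_j(x-\theta)\,e^{\langle\theta,x\rangle-\|\theta\|^2/2}$ and $\|\langle A,\mathrm{He}_j\rangle\|_2\le\sqrt{j!}\,\|A\|_F$.
- **(G4)** For $v\sim\nu$, a fixed unit vector $e$ and $t\ge 0$, we have $\Pr[\langle\bar v,e\rangle\ge t]\le e^{-kt^2/2}$.

## 3 Lower Bound

We first prove two facts about private memory and then build the hard instance. Omitted proofs are in Appendix A.

### 3.1 Private Memory Cannot Find a Planted Record

Let $\theta\sim\nu$ and let $W$ be jointly distributed with it. Write $\ell_w$ for the density, relative to $\nu$, of $\theta$ given $W=w$.

**Definition 3.1.** $W$ has *degree $D$ with error $\xi$* if there are polynomials $P_w$ of degree at most $D$ with $\|P_w\|_2\le1$ and $\mathbb E\|\ell_W-P_W^2\|_1\le\xi$.

**Lemma 3.2** (Low degree). *Let $m,q\ge1$ be integers, $T>0$, $\varepsilon\le1/2$ and $\delta\le(\varepsilon/(2mqk))^{Cq}$. Given $\theta\sim\nu$, draw $\zeta_1,\dots,\zeta_m$ independently from $\mathcal N(\theta/T,I_k)$. Every $(\varepsilon,\delta)$-DP function $W$ of these samples has degree $D$ with error $2^{1-q}$, provided*
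$$D\ge2q+Cq^2\,\frac m{T^2}\,\min\{qk,\ \varepsilon^2m+q\log(2qk)\}.\tag{2}$$

For $D\approx k$, the two branches of the minimum allow $m\approx T^2$ and $m\approx T\sqrt k/\varepsilon$. They produce the two terms of our bound.

A *record* $(p,\omega)$ consists of a position $p\in\mathbb R^k$ and a tag $\omega$. Let $Q$ and $Q'$ be distributions on tags, and let $\varrho=dQ'/dQ$. A *blank list* consists of $N$ independent records from $\nu\otimes Q$. A *planted list* is obtained by replacing a uniformly random one of them with $(\theta,\omega)$, where $\omega\sim Q'$.

**Lemma 3.3** (Planting). *Let $W$ have degree $D$ with error $\xi$, and let $W'$ be a randomized function of $W$ and a list. Suppose that, when $W$ is drawn from its marginal distribution, any two fixed lists give $(\varepsilon,\delta)$-close distributions of $W'$, where $\varepsilon\le1$. Then the distributions of $(\theta,W')$ under a planted list and under a blank list are at total variation distance at most*
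$$2\xi+\delta+4\cdot3^D\sqrt{\binom{k+2D}{k}\frac{\mathbb E_Q\varrho^2}{N}}.$$

### 3.2 The Valley

Write $x=(s,y)\in\mathbb R\times\mathbb R^k$. Let $\chi$ be the $C^3$ step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'(t)=140t^3(1-t)^3\le3$ in between. The bump $\phi(y)=1-\chi(2\|y\|-1)$ equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. Since $\chi'$ increases on $[0,1/2]$ and is symmetric about $1/2$,
$$\min\{\phi,1-\phi\}\le\|\nabla\phi\|.\tag{3}$$

Fix an integer $T\ge100$ and put $\kappa=10^{-5}$. Define the depth $h$ by $h(2)=2$ and $h'(s)=\chi(s-1)-\chi(s-3T-3)$. Then $1\le h\le3T+4$, and $h(s)=s$ on $[2,3T+3]$. For $1\le t\le T$ define the weights
$$\lambda_t(s)=\chi(s-3t)-\chi(s-3t-1),\qquad \mu_t(s)=\chi(s-3t-1)-\mathbf 1[t<T]\,\chi(s-3t-3).$$

**Rooms.** For unit vectors $v,v'$, room $t$ is
$$R_t(x;v,v')=\lambda_t(s)\,\big(s-\kappa\|y-64v-4v'\|^2\big)\,\phi\Big(\frac{y-64v}{16}\Big).$$
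Expanding the square gives $R_t=B_t(x;v)+\langle V_t(x;v),v'\rangle$, where
$$B_t=\lambda_t(s)\big(s-\kappa\|y-64v\|^2-16\kappa\big)\phi\big(\tfrac{y-64v}{16}\big),\qquad V_t=8\kappa\lambda_t(s)\,\phi\big(\tfrac{y-64v}{16}\big)(y-64v).$$

**Links.** Link $t$ starts at the exit $64v+4v'$ with radius $1$ and moves to $64v'$ while widening to radius $16$:
$$L_t(x;v,v')=\mu_t(s)h(s)\,\phi\Big(\frac{y-A_t(s)v-4r_t(s)v'}{r_t(s)}\Big).$$
Here $r_t(s)=1+15\chi(s-3t-2)$ and $A_t(s)=64(1-\chi(s-3t-2))$.

**Entrance.** Fix a public unit vector $u_0$. Put $o=64u_0$, $x_0=(0,o)$, $r_0(s)=512-496\chi(s-2)$ and $\psi(y)=\int_0^{\|y-o\|}\chi(t/256-1)\,dt$. Define
$$\Phi_0(x)=\frac s2+\psi(y)-(1-\chi(s-3))\Big[s-h(s)+h(s)\phi\Big(\frac{y-o}{r_0(s)}\Big)\Big].$$

For nonzero secrets $u=(u_1,\dots,u_T)$, the landscape is
$$\Phi_u(x)=\Phi_0(x)-\sum_{t=1}^T\big(R_t(x;\bar u_{t-1},\bar u_t)+L_t(x;\bar u_{t-1},\bar u_t)\big).$$

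**Lemma 3.4.** *There is an absolute $c_0>0$ such that $\|\nabla\Phi_u(s,y)\|\ge c_0$ whenever $\|y-64\bar u_T\|\ge16$.*

### 3.3 The Hard Distribution

A sample $z\sim\mathcal P_u$ has one of four equally likely *types*: odd rooms, even rooms, odd links or even links. It contains an independent planted list of $N=\lfloor e^{k/400}\rfloor$ records for each piece of its type. Let $\Pi$ be the projection onto the ball of radius $3$.

- **Room $t$.** A blank tag consists of a uniform sign $\sigma$ and an independent *hint* $\zeta\sim\nu$. The planted record has position $u_{t-1}$, sign $+1$ and hint $\zeta\sim\mathcal N(u_t/T,I_k)$. A record at position $p$ contributes
$$\sigma B_t(x;\bar p)+T\big\langle V_t(x;\bar p),\Pi(\zeta/\sqrt k)\big\rangle.$$
- **Link $t$.** A blank tag is itself a blank *inner list* of $N$ records $(p',\sigma)$ with uniform signs. The planted record has position $u_{t-1}$, and its inner list has the planted record $(u_t,+1)$. A record at position $p$ contributes $\sum\sigma L_t(x;\bar p,\bar p')$, summed over its inner list.

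Call $z$ *separated* if $|\langle\bar p,\bar p'\rangle|\le1/5$ for the positions of any two distinct records in it, inner or outer. For a small absolute constant $a$, set
$$f(x;z)=\frac aT\Big(\Phi_0(x)-4\cdot\mathbf 1[z\text{ is separated}]\cdot(\text{sum of all contributions})\Big).$$
This defines a loss for every collection of lists, planted or not. The algorithm is given $z$ itself.

**Lemma 3.5.** *The loss $f$ satisfies Assumption 2.1 for every distribution of $z$. Suppose $k\ge C\log T$ and $u_1,\dots,u_T$ are drawn independently from $\nu$. With probability at least $0.99$, every $(s,y)$ with $\|y-64\bar u_T\|\ge16$ has $\|\nabla F_{\mathcal P_u}(s,y)\|\ge c_0a/(2T)$.*

### 3.4 Main Argument

Let $\Lambda=\log(d/\alpha)$, and assume
$$\alpha\le c,\qquad d\ge C\log(1/\alpha),\qquad\alpha/\sqrt d\le\varepsilon\le1/2,\qquad\delta\le e^{-C\Lambda^2}.\tag{4}$$
For a small constant $c_1$, put
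$$T=\Big\lfloor\frac{c_0a}{3\alpha}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_1}{\Lambda^4}\max\Big\{T^2,\frac{T\sqrt k}\varepsilon\Big\}\Big\rfloor.$$

Sample $i$ belongs to *phase* $\lceil i/m\rceil$. A *censored* sample in phase $t$ is drawn like a real one, except that each record that would be planted at a position $u_r$ with $r\ge t$ is left blank. Such a sample does not depend on $u_{t+1},\dots,u_T$. It depends on $u_t$ only through at most one hint.

**Proposition 3.6.** *Assume (4), let $u_1,\dots,u_T$ be independent draws from $\nu$, and let $n\le(T-1)m$. For any $(\varepsilon,\delta)$-pan-private algorithm, the distributions of $(u,W_n)$ on real and on censored samples are at total variation distance at most $0.01$.*

**Theorem 3.7.** *Assume (4). Suppose an $(\varepsilon,\delta)$-pan-private algorithm for the loss $f$ outputs at most $e^{cd}$ points. Suppose that, for every $\mathcal P$, one of them is an $\alpha$-FOSP of $F_{\mathcal P}$ with probability at least $2/3$. Then*
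$$n\ge\frac c{\Lambda^6}\Big(\frac1{\alpha^3}+\frac{\sqrt d}{\varepsilon\alpha^2}\Big).$$

*Proof.* Suppose $n\le(T-1)m$. Let $E$ be the event that some output $(s,y)$ has $\|y-64\bar u_T\|<16$. Since $\alpha<c_0a/(2T)$, Lemma 3.5 gives $\Pr[E]\ge2/3-0.01$ on real samples.

On censored samples, the output is independent of $u_T$. The inequality defining $E$ forces $\langle\bar y,\bar u_T\rangle\ge1/2$, so (G4) gives $\Pr[E]\le e^{cd-k/8}\le0.01$. This contradicts Proposition 3.6.

Hence $n>(T-1)m$, which proves the theorem if $m\ge1$. If $m=0$, then $\max\{T^2,T\sqrt k/\varepsilon\}=O(\Lambda^4)$ and $T=O(\Lambda^2)$, so the claimed bound follows from $n\ge1$. ∎

## 4 SOSP

We now match the lower bound. Below, $\iota$ is a failure probability, eventually set to $(\alpha/d)^C$. Omitted proofs are in Appendix B.

All access to the data goes through one primitive. Given a statistic with $\|\varphi(z)\|\le\rho$ for all $z$, and an accuracy $\eta$, the procedure $\mathrm{Mean}(\varphi,\rho,\eta)$ uses a fresh batch of size
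$$\Big\lceil C\log\frac2{\iota\delta}\,\Big(\frac{\rho^2}{\eta^2}+\frac{\rho\sqrt d}{\varepsilon\eta}\Big)\Big\rceil.$$
It starts an accumulator at Gaussian noise of standard deviation $4\rho\sqrt{\log(2/\delta)}/\varepsilon$ per coordinate. It adds $\varphi(z)$ for each sample, adds a second independent noise vector of the same law, and divides by the batch size. (If $\rho=0$ it returns $0$.) By the vector Hoeffding inequality and Gaussian concentration, the result is within $\eta$ of $\mathbb E\varphi$ with probability $1-\iota$.

To *track* a field $\varphi(x;z)$ with accuracy $\eta$ along adaptively chosen points $x_0,\dots,x_K$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Put $\eta_0=\eta/(2+\log_2K)$ and
$$g_0=\mathrm{Mean}(\varphi(x_0;\cdot),\rho_0,\eta_0),\qquad g_t=g_{t^-}+\mathrm{Mean}\big(\varphi(x_t;\cdot)-\varphi(x_{t^-};\cdot),\rho_t,\eta_0\big),$$
where each $\rho_t$ is a valid norm bound. If all calls are accurate, then $\|g_t-\mathbb E\varphi(x_t;z)\|\le\eta$ for every $t$. The number of samples is
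$$\tilde O\Big(K+\frac1{\eta^2}\sum_t\rho_t^2+\frac{\sqrt d}{\varepsilon\eta}\sum_t\rho_t\Big).\tag{5}$$
Each step $[j,j+1]$ lies in at most $1+\log_2K$ of the intervals $[t^-,t]$.

### 4.1 Negative Curvature without a Stored Hessian

Fix $x$, and put $H=\nabla^2F_{\mathcal P}(x)$ and $A=I-H/2$. The following routine approximates $A^Kv$ for $\|v\|\le2$ and $\eta\le1$.

> **Algorithm 1: $\mathrm{Flow}(v,K,\eta)$.**
> 1. Set $y_0=v$, $\rho_0=2$, and $\rho_t=50\sum_{j=t^-}^{t-1}\frac1{j+1}$ for $t\ge1$.
> 2. For $t=0,\dots,K-1$, set $y_{t+1}=y_t-g_t/2$. Here $g_t$ tracks the field $y\mapsto\nabla^2f(x;z)y$ at $y_t$, with bounds $\rho_t$ and accuracy $\eta'=\eta/(50K(1+\log K))$.
> 3. If some $t\ge1$ has $\|y_t-y_{t^-}\|>\rho_t$, abort before computing $g_t$. Otherwise return $y_K$.

The batch sizes and noise levels are fixed in advance. Without the abort rule, the output would therefore be an affine function of $v$ whose coefficients are independent of $v$.

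**Lemma 4.1.** *Flow uses $\tilde O\big(K^2/\eta^2+K\sqrt d/(\varepsilon\eta)\big)$ samples. If $\|A^K\|\le4$, then with probability $1-K\iota$ it does not abort, $\|y_K-A^Kv\|\le\eta$, and $\|Hy_K\|\le97/K$.*

> **Algorithm 2: $\mathrm{Curvature}(x,\gamma)$.** Let $J=\lceil C\log(d/\iota)\rceil$ and $\eta=10^{-4}/J$. For each power of two $K\le1/\gamma$:
> 1. Draw $v_0\sim\mathcal N(0,(\iota/d)I)$. Compute $v_j=\mathrm{Flow}(v_{j-1},K,\eta)$ for $j\le J$, stopping early on an abort or once an iterate has norm above $2$.
> 2. For each nonzero iterate, estimate $\bar v_j^\top H\bar v_j$ by Mean with accuracy $\gamma/2$. Return $\bar v_j$ if the estimate is at most $-3\gamma/2$.
>
> If no vector is returned, return $\bot$.

**Lemma 4.2.** *Curvature uses $\tilde O\big(\gamma^{-2}+\sqrt d/(\varepsilon\gamma)\big)$ samples. With probability $1-\tilde O(\iota/\gamma)$, any returned vector $v$ has $v^\top Hv\le-\gamma$, and $\bot$ is returned only if $H\succeq-10^5J\gamma I$.*

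### 4.2 Main Algorithm

> **Algorithm 3.** Put $\gamma=4\sqrt\alpha$. Track $\nabla f$ along the iterates with accuracy $\alpha/4$, using $\rho_0=1$ and $\rho_t=\min\{2,\|x_t-x_{t^-}\|\}$. For $t=0,\dots,\lceil8/\alpha^2\rceil$:
> 1. If $\|g_t\|>3\alpha/4$, set $x_{t+1}=x_t-\frac\alpha2\bar g_t$.
> 2. Otherwise call $\mathrm{Curvature}(x_t,\gamma)$. If it returns $v$, set $x_{t+1}=x_t+\gamma v$. If it returns $\bot$, output $x_t$.
>
> Output $x_0$ if the samples or the iterations run out.

**Theorem 4.3.** *For $\varepsilon\le1/2$ and $0<\delta<1/2$, Algorithm 3 is $(\varepsilon,\delta)$-pan-private. Under Assumption 2.1, $\tilde O\big(\alpha^{-3}+\sqrt d/(\varepsilon\alpha^2)\big)$ samples suffice for it to output an $\tilde O(\alpha)$-SOSP with probability at least $2/3$.*

Every $\alpha$-SOSP is an $\alpha$-FOSP. So Theorems 3.7 and 4.3 give Theorem 1.2, after rescaling $\alpha$ by a polylogarithmic factor.

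## 5 Discussion

The rate of Liu and Talwar is optimal, up to logarithms, for one pass with private memory. In the range (4), a polynomial improvement of either term must revisit samples or hold information that is not private.

Three questions remain. First, can Theorem 3.7 be extended to inverse-polynomial $\delta$? We need a smaller $\delta$ only for the high moments in Lemma 3.2. Second, what happens when $\varepsilon\ll\alpha/\sqrt d$? There our bound stops growing at $\tilde\Omega(d/\alpha^3)$. Finally, what is the optimal rate when only the output is private?

## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.2

**Derivatives of the posterior.** Put $\varsigma=\sqrt m/T$ and $X=m^{-1/2}\sum_i\zeta_i=\varsigma\theta+G$, so that $G\sim\nu$ for each fixed $\theta$. Relative to the case $\theta=0$, the law of $(\zeta,W)$ has density $e^{\langle\varsigma\theta,X\rangle-\|\varsigma\theta\|^2/2}$. Up to a factor depending only on $w$, the posterior $\ell_w(\theta)$ therefore equals
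$$\mathbb E_0\big[e^{\langle\varsigma\theta,X\rangle-\|\varsigma\theta\|^2/2}\mid W=w\big].$$
For almost every $w$ this is finite on $\mathbb Z^k$, and hence everywhere, because the domain of a Laplace transform is convex. It is then positive and smooth. By (G3),
$$\frac{\nabla^j\ell_w(\theta)}{\ell_w(\theta)}=\varsigma^j\,\mathbb E_\theta[\mathrm{He}_j(G)\mid W=w].\tag{6}$$

**Moments.** Fix $\theta$ and $1\le j\le q$. Let $A_w$ be a unit tensor in the direction of the conditional expectation in (6), and put $Z=|\langle A_W,\mathrm{He}_j(G)\rangle|^{2/j}$. Jensen's inequality gives
$$\mathbb E_\theta\Big(\frac{\|\nabla^j\ell_W(\theta)\|_F}{\ell_W(\theta)}\Big)^{2q/j}\le\varsigma^{2q}\,\mathbb E_\theta Z^q.\tag{7}$$
For a fixed unit tensor $A$ and any $p\ge j$, facts (G1) and (G3) give
$$\big\||\langle A,\mathrm{He}_j\rangle|^{2/j}\big\|_p\le2p,\qquad\big\|\|\mathrm{He}_j\|_F^{2/j}\big\|_p\le2pk.\tag{8}$$
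The second bound follows from the first by the triangle inequality in $L^{p/j}$, applied to the $k^j$ squared entries. In particular $\mathbb E_\theta Z^q\le(2qk)^q$, with no use of privacy.

Now let $\beta=\frac12(4qk)^{-2q}$. Pad the dataset with $\lceil\varepsilon^{-2}\log(2/\beta)\rceil$ ignored samples and apply Theorem 2.3. By the assumption on $\delta$, its additive terms sum to at most $\beta$. Its multiplicative factor is $e^I$ with $I=O(\varepsilon^2m+q\log(2qk))$.

Take $p=I+\log(1/\beta)\ge q$. If $W$ and $G$ were independent, (8) and Markov's inequality would give $\Pr[Z>2ep]\le e^{-p}$. Under their true joint law we thus have $\Pr[Z>2ep]\le2\beta$. By Cauchy–Schwarz and the second bound in (8),
$$\mathbb E_\theta Z^q\le(2ep)^q+\sqrt{2\beta}\,(4qk)^q=(2ep)^q+1.$$
So (7) is at most $(\varsigma^2M)^q$, where $M=O(\min\{qk,\varepsilon^2m+q\log(2qk)\})$.

**Truncation.** Faà di Bruno's formula gives
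$$\nabla^q\sqrt\ell=\sqrt\ell\,\sum_\pi c_{|\pi|}\bigotimes_{B\in\pi}\frac{\nabla^{|B|}\ell}{\ell},\qquad|c_i|\le i!,$$
where $\pi$ ranges over the partitions of $\{1,\dots,q\}$. We have $\sum_\pi|\pi|!\le q^q$, and Frobenius norms multiply under tensor products. The factor $\ell_W(\theta)$ turns the product of the marginals of $\theta$ and $W$ into their joint law. Hölder's inequality with exponents $2q/|B|$, together with (7), now yields
$$\mathbb E_W\int\|\nabla^q\sqrt{\ell_W}\|_F^2\,d\nu\le q^{2q}(\varsigma^2M)^q.$$
The same computation shows that the lower derivatives are square integrable.

Let $P_w$ be the Hermite truncation of $\sqrt{\ell_w}$ to degree $D$. Then $\|P_w\|_2\le\|\sqrt{\ell_w}\|_2=1$. Since $D\ge2q$, fact (G2) and condition (2) give
$$\mathbb E\|\sqrt{\ell_W}-P_W\|_2^2\le(2q^2\varsigma^2M/D)^q\le4^{-q}.$$
Finally, $\|\ell_w-P_w^2\|_1\le2\|\sqrt{\ell_w}-P_w\|_2$ by Cauchy–Schwarz. ∎

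### A.2 Proof of Lemma 3.3

Let $\mathbb E_\circ$ refer to the experiment in which $W$ has its marginal law, the list $(p_j,\omega_j)_{j\le N}$ is blank and independent of $W$, and $W'$ is computed from them. Fix a test function $\tau$ with values in $[0,1]$. Changing measure in the planted record gives
$$\mathbb E_{\rm planted}\,\tau(\theta,W')=\mathbb E_\circ\frac1N\sum_j\ell_W(p_j)\varrho(\omega_j)\tau(p_j,W'),$$
while
$$\mathbb E_{\rm blank}\,\tau(\theta,W')=\mathbb E_\circ\iint\ell_W(p)\varrho(\omega)\tau(p,W')\,d\nu(p)\,dQ(\omega).$$
Since $W$ is independent of the list, replacing $\ell_W$ by $P_W^2$ changes each right side by at most $\xi$.

For a function $g$ of a record, let $\mathrm{gap}(g)$ be its average over the list minus its mean under $\nu\otimes Q$. It remains to bound $\mathbb E_\circ Z$ from above, where $Z=\mathrm{gap}\big(P_W^2\,\varrho\,\tau(\cdot,W')\big)$.

Let $e_1,\dots,e_M$ be an orthonormal basis of the polynomials of degree at most $2D$, so $M=\binom{k+2D}k$. Put
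$$\Gamma(w')^2=\sum_{i=1}^M\mathrm{gap}\big(e_i\,\varrho\,\tau(\cdot,w')\big)^2.$$
By (G1), $\|P_W^2\|_2=\|P_W\|_4^2\le3^D$. Cauchy–Schwarz then gives $Z\le3^D\Gamma(W')$.

We also have $Z\le S:=\frac1N\sum_jP_W^2(p_j)\varrho(\omega_j)$, and $\mathbb E_\circ[S\mid W]\le1$. Combining the two bounds,
$$Z\le\min\{1,3^D\Gamma(W')\}+\big|S-\mathbb E_\circ[S\mid W]\big|.$$
A variance computation bounds the mean of the second term by $3^D\sqrt{\mathbb E_Q\varrho^2/N}$.

The first term lies in $[0,1]$ and depends only on the list and $W'$. Let $W''$ be computed from $W$ and an independent blank list. For every fixed $w'$ we have $\mathbb E\,\Gamma(w')^2\le M\,\mathbb E_Q\varrho^2/N$. The closeness hypothesis therefore gives
$$\mathbb E_\circ\min\{1,3^D\Gamma(W')\}\le e^\varepsilon3^D\,\mathbb E\,\Gamma(W'')+\delta\le e\cdot3^D\sqrt{M\,\mathbb E_Q\varrho^2/N}+\delta.$$
Add the errors and take the supremum over $\tau$. ∎

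### A.3 Proof of Lemma 3.4

Write $\Phi_u=s/2+\psi-U$ and $g=\|\nabla_y\Phi_u\|$. It suffices to show that $\partial_sU\notin(1/4,3/4)$ whenever $g$ is below a small absolute constant. If $s\ge3T+3$ and $\|y-64\bar u_T\|\ge16$, then $\partial_sU=0$. So assume $s\le3T+3$.

For $s\ge3$, the function $U(s,\cdot)$ is supported within distance $148$ of $o$, while $\psi$ vanishes within distance $256$. Hence for $s\ge3$ we may assume $\nabla\psi=0$.

**Case 1: $s\le2$.** Let $\phi_0=\phi((y-o)/512)$, so that $U=s-h(1-\phi_0)$. Both $\nabla\psi$ and $-\nabla_yU$ point away from $o$. Thus $1-\phi_0=\|\nabla\psi\|\le g$, and $\partial_sU=1-h'(1-\phi_0)\ge1-g$.

**Case 2: $s\in[3t+2,3t+3]$, with $0\le t\le T$.** Here $U=s\,\phi((y-c(s))/r(s))$, where $1\le r\le512$ and $\|c'\|,|r'|=O(1)$. We have $s\|\nabla\phi\|/r\le g$. For $t=0$ this again uses that $\nabla\psi$ and $-\nabla_yU$ are aligned. So
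$$\partial_sU=\phi+O(s\|\nabla\phi\|)=\phi+O(g).$$
By (3), this is within $O(g)$ of $0$ or of $1$.

For the last two cases let $1\le t\le T$, $c=64\bar u_{t-1}$ and $p=c+4\bar u_t$. Put
$$\phi_c=\phi((y-c)/16),\qquad\phi_p=\phi(y-p),\qquad b=\kappa\|y-p\|^2,\qquad\lambda=\lambda_t(s).$$
We may assume $\|y-c\|\le16$, so $b\le0.004$ and $|\lambda'|b\le0.012$. Also $\phi_c=1$ on the support of $\phi_p$.

The vectors $\nabla b$ and $-\nabla\phi_p$ are nonnegative multiples of $y-p$. The vector $-\nabla\phi_c$ is a nonnegative multiple of $y-c$, and it vanishes unless $\|y-c\|\ge8$, in which case $\langle y-c,y-p\rangle>0$. These three vectors thus have pairwise nonnegative inner products. In any nonnegative combination of them, each term is no longer than the sum.

**Case 3: $s\in[3t,3t+1]$.** Here $U=(s-\lambda b)\phi_c$, so $(s-\lambda b)\|\nabla\phi_c\|\le g$. By (3), $\phi_c$ is within $16g$ of $0$ or of $1$. The claim follows from $\partial_sU=(1-\lambda'b)\phi_c$.

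**Case 4: $s\in[3t+1,3t+2]$.** Here $U=\lambda(s-b)\phi_c+(1-\lambda)s\phi_p$ and $\lambda'\le0$. Therefore
$$\lambda\phi_c\|\nabla b\|\le g,\qquad(1-\lambda)s\|\nabla\phi_p\|\le g,$$
$$\partial_sU=\lambda\phi_c+(1-\lambda)\phi_p-|\lambda'|\,s(\phi_c-\phi_p)+|\lambda'|\,b\phi_c.$$
If $\|y-p\|\le1/2$, then $\phi_c=\phi_p=1$ and $\partial_sU\ge1$. Otherwise $\|\nabla b\|\ge\kappa$, so $\lambda\phi_c\le g/\kappa$. There are two possibilities.

- If $\phi_p\le1/8$, then $\partial_sU\le g/\kappa+1/8+0.012\le1/4$.
- If $\phi_p>1/8$, then $\phi_c=1$ and $\lambda\le g/\kappa\le1/2$. By (3), $s(1-\phi_p)\le2g$, so $\partial_sU\ge1-O(g)$. ∎

### A.4 Proof of Lemma 3.5

**Regularity.** Different pieces of one type have disjoint supports in $s$. Within one piece of a separated sample, the summands have disjoint supports at each $s$. For rooms, this is because the centers are more than $32$ apart. For links, write $A=A_t(s)$ and $R=4r_t(s)$. Two centers have squared distance at least $1.6R^2$ if they share the outer record, and otherwise at least
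$$1.6A^2+1.6R^2-1.6AR\ge R^2.$$
Their distance thus exceeds twice the radius $r_t(s)$.

Each summand and its first three derivatives have operator norm $O(T)$, independently of $k$. The first three derivatives of $\Phi_0$ are $O(1)$. So the first three derivatives of $f$, and the difference $f-a\Phi_0/T$, are all $O(a)$. Since $\Phi_0(x_0)=0$ and $\Phi_0\ge-2$, Assumption 2.1 holds for small $a$ and every distribution.

**The mean.** Fix a small constant $\eta$. With probability at least $0.99$, we have $|\langle\bar u_r,\bar u_t\rangle|\le1/5$ for all $r\ne t$, and $\big|\|u_t\|/\sqrt k-1\big|\le\eta$ for all $t\ge1$. Fix such a $u$.

A sample has at most $2TN^2$ positions. By (G4), a sample of any given type fails to be separated with probability at most $4T^2N^4e^{-k/50}\le4T^2e^{-k/100}$.

Condition on the type, the positions and the planted indices. Separation is then determined, and every decoy summand has mean zero by symmetry. For a planted hint $\zeta=u_t/T+G$,
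$$\big\|T\,\mathbb E\,\Pi(\zeta/\sqrt k)-\bar u_t\big\|\le\eta+T\,\mathbb E\big(\|G\|/\sqrt k-2\big)_+\le\eta+Te^{-k/2}.$$
The factor $4$ in $f$ cancels the probability of the type, and $V_t$ has derivative $O(1)$. At most two pieces are nonzero at any $s$. Therefore
$$\Big\|\frac Ta\nabla F_{\mathcal P_u}-\nabla\Phi_u\Big\|=O\big(\eta+T^3e^{-k/100}\big)\le c_0/2$$
everywhere, once $\eta$ is small and $k\ge C\log T$. Lemma 3.4 completes the proof. ∎

### A.5 Proof of Proposition 3.6

We may assume $m\ge1$.

**Parameters.** Let $D=\lfloor c_2k\rfloor$, with $c_2$ small enough that $9^D\binom{k+2D}k\le e^{k/800}$. Let $q=\lceil\log_2(2000T^4k)\rceil=O(\Lambda)$. By (4), we have $D\ge4q$ and $1/\varepsilon=O(T\sqrt k)$. Hence $m=O(c_1T^2k/\Lambda^4)$.

Condition (2) holds for small $c_1$. If $T^2$ attains the maximum in the definition of $m$, use the first branch of (2) and $q^3mk/T^2=O(c_1k)$. Otherwise use the second branch, with
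$$q^2\varepsilon^2m^2/T^2=O(c_1^2k),\qquad q^3\log(2qk)\,m/T^2=O(c_1k).$$
The condition on $\delta$ in Lemma 3.2 follows from (4), because $mqk/\varepsilon\le(d/\alpha)^{O(1)}$.

**Hybrids.** In hybrid $i$, the first $i$ samples are censored and the others are real. Given $(u,W_i)$, hybrids $i-1$ and $i$ continue identically. It therefore suffices to compare their distributions of $(u,W_i)$.

Let $t$ be the phase of sample $i$, and fix its type. We turn this sample from real to censored in steps $r=T,T-1,\dots,t$. Step $r$ blanks the record planted at position $u_r$, if there is one.

The vector $u_r$ occurs in at most four pieces. It enters the hint of room $r$, it is an inner position in link $r$, and it is an outer position in room $r+1$ and in link $r+1$. These pieces have different types. So if the sample has a record planted at $u_r$, nothing else in it depends on $u_r$.

Condition on all the other secrets. We apply Lemma 3.3 to the list containing that record, with $\theta=u_r$, $W=W_{i-1}$ and $W'=W_i$. The rest of sample $i$ is treated as randomness of the update. We check the hypotheses in turn.

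- *Closeness.* Drawing $W$ from its marginal means running the algorithm on a random prefix that is independent of the list. Changing the list changes only sample $i$, and $W_i$ is $(\varepsilon,\delta)$-DP.
- *Degree.* The first $i-1$ samples are censored. If $r>t$, then $W$ is independent of $u_r$, and we take $P_w=1$. If $r=t$, the prefix depends on $u_t$ only through at most $m$ independent hints, one per sample. So $W$ is an $(\varepsilon,\delta)$-DP function of $m$ such hints, some of which may be ignored. Lemma 3.2 gives degree $D$ with error $2^{1-q}$.
- *Tags.* For an inner record, $\mathbb E_Q\varrho^2=2$. For an outer record of a link, $\varrho=1$, because its inner list was blanked in step $r+1$. For a room, $\mathbb E_Q\varrho^2=2\exp(\|u_{r+1}\|^2/T^2)$.

Now average over the other secrets, using $\mathbb E\exp(\|u_{r+1}\|^2/(2T^2))\le e^{k/T^2}$ and $T\ge100$. Each step costs at most $2^{2-q}+\delta+8e^{-k/2000}$ in total variation. There are at most $nT\le T^4k$ steps over all hybrids. By (4) and the choice of $q$, the total is at most $0.01$. ∎

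## B Omitted Proofs of Section 4

### B.1 Proof of Lemma 4.1

Each step lies in at most $1+\log_2K$ tracking intervals, so $\sum_t\rho_t=O(\log^2(2K))$. The sample bound follows from (5).

Suppose $\|A^K\|\le4$. We claim that for $0\le t\le K$,
$$\|A^t\|\le4,\qquad\|HA^t\|\le\frac{48}{t+1}.\tag{9}$$
The first bound holds because $A$ is positive definite. For the second, an eigenvalue $\lambda\in[0,1]$ of $H$ has $\lambda(1-\lambda/2)^t\le2/(t+1)$. A negative eigenvalue has $1+K|\lambda|/2\le4$, so $|\lambda|\le6/K$ and its contribution is at most $24/K$.

Let $e_j=g_j-Hy_j$. Then
$$y_t=A^tv-\frac12\sum_{j<t}A^{t-1-j}e_j.$$
If $\|e_j\|\le\eta'$ for all $j<t$, then (9) gives
$$\|y_t-A^tv\|\le2K\eta'\le\eta,\qquad\|Hy_t\|\le\frac{96}{t+1}+24\eta'(1+\log K)\le\frac{97}{t+1}.$$
If also $\|e_t\|\le\eta'$, then $\|y_{t+1}-y_t\|\le50/(t+1)$. By induction, there is no abort as long as the calls to Mean are accurate. There are $K$ such calls. ∎

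### B.2 Proof of Lemma 4.2

The sample bound follows from Lemma 4.1. If the tests in step 2 are accurate, any returned vector has $v^\top Hv\le-\gamma$.

Now suppose $H$ has least eigenvalue $-\lambda$ with $\lambda>10^5J\gamma$, and let $e$ be a unit eigenvector. Choose the first power of two $K$ for which $\beta:=\|A^K\|=(1+\lambda/2)^K\ge2$. Then $\beta\le4$ and $K\le6/\lambda\le1/\gamma$. We show that the loop for this $K$ produces a vector that passes the test. All failure probabilities below sum to $\tilde O(\iota/\gamma)$.

**An iterate has norm above $2$.** Draw the samples and noise for all $J$ calls in advance, which does not change the distribution of the run. Without aborts, call $j$ is an affine map $v\mapsto M_jv+\xi_j$. These maps are independent of each other and of $v_0$. Applying Lemma 4.1 to a unit vector and to $0$ shows that each fixed $w$ satisfies $\|M_jw-A^Kw\|\le2\eta\|w\|$ with probability $1-2K\iota$.

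Apply this along $w_0=e$, $w_j=M_jw_{j-1}$. We get $\|w_j\|\le(\beta+2\eta)^j\le\beta^j\exp(\eta J)$, and hence
$$\beta^{-j}\langle e,w_j\rangle\ge\beta^{-(j-1)}\langle e,w_{j-1}\rangle-\eta\exp(\eta J).$$
Summing over $j$ shows that $\|M_J\cdots M_1\|\ge\beta^J/2\ge2^{J-1}$.

Given the maps, their composition applied to $v_0$ has a one-dimensional projection that is Gaussian with standard deviation at least $2^{J-1}\sqrt{\iota/d}$. By the choice of $J$, its norm exceeds $2$ with probability at least $1-\iota$. By Lemma 4.1, the actual run agrees with the affine maps until an iterate first has norm above $2$. So such an iterate exists. Also $\|v_0\|\le1$ with probability $1-\iota$, by Markov's inequality.

**That growth gives negative curvature.** After the last iterate of norm at most $1$, some step has $\|v_j\|\ge\|v_{j-1}\|+1/J$ and $\|v_j\|>1$. Put $v=v_{j-1}$ and $w=A^Kv$. Since $\|v\|\le2$ and $\|v_j-w\|\le\eta$, we have $\|w\|\ge1/2$ and $\|w\|\ge(1+\frac1{4J})\|v\|$.

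The function $t\mapsto\|A^tv\|^2$ is log-convex, so
$$\frac{w^\top Aw}{\|w\|^2}=\frac{\|A^{K+1/2}v\|^2}{\|A^Kv\|^2}\ge\Big(\frac{\|w\|}{\|v\|}\Big)^{1/K}\ge1+\frac1{8JK}.$$
Thus $w^\top Hw\le-1/(16JK)$. By (9) and Lemma 4.1,
$$v_j^\top Hv_j-w^\top Hw=\langle v_j-w,Hv_j+Hw\rangle\le193\eta/K.$$
It follows that $v_j^\top Hv_j\le-1/(25JK)$. Since $\|v_j\|\le9$ and $K\le6/\lambda$, we obtain $\bar v_j^\top H\bar v_j\le-\lambda/(12150J)\le-2\gamma$. This vector passes the test. ∎

### B.3 Proof of Theorem 4.3

**Privacy.** Consider datasets that differ in sample $i$. That sample enters at most one call to Mean. The statistic, norm bound and batch of this call are determined by earlier results and the algorithm's coins. The sample changes the sum by at most $2\rho$.

Suppose the state is observed during this call, after sample $i$ has been read. Then the first noise vector makes the accumulator a Gaussian mechanism, and everything later is post-processing. If the state is observed at any other time, sample $i$ affects the state and the output only through the result of the call. The second noise vector protects that result.

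**Accuracy.** With $\iota=(\alpha/d)^C$, all gradient estimates are accurate and all calls to Curvature succeed with probability at least $2/3$. Assume this.

A gradient step has length $\alpha/2$ and lowers $F_{\mathcal P}$ by at least $\alpha^2/4-\alpha^2/8=\alpha^2/8$. A curvature step has length $\gamma$ and starts where $\|\nabla F_{\mathcal P}\|\le\alpha$. It lowers $F_{\mathcal P}$ by at least
$$\gamma^3/2-\gamma^3/6-\alpha\gamma\ge4\alpha\gamma.$$
The total decrease is at most $1$. So there are at most $8/\alpha^2$ steps, their total length is at most $4/\alpha$, and Curvature is called $O(\alpha^{-3/2})$ times. The algorithm therefore stops at a point with $\|\nabla F_{\mathcal P}\|\le\alpha$ and $\nabla^2F_{\mathcal P}\succeq-O(J\sqrt\alpha)I$. This is an $O(J^2\alpha)$-SOSP.

**Samples.** For the gradient tracker, $\sum_t\rho_t^2\le2\sum_t\rho_t=\tilde O(1/\alpha)$. By (5) it uses $\tilde O\big(\alpha^{-3}+\sqrt d/(\varepsilon\alpha^2)\big)$ samples. By Lemma 4.2, the calls to Curvature together use
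$$O(\alpha^{-3/2})\cdot\tilde O\Big(\frac1\alpha+\frac{\sqrt d}{\varepsilon\sqrt\alpha}\Big)=\tilde O\Big(\frac1{\alpha^{5/2}}+\frac{\sqrt d}{\varepsilon\alpha^2}\Big)$$
samples. So the stated number of samples does not run out. ∎
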